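# Optimal robust clock auctions and the value of a prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A market maker who values profit, and possibly surplus, faces $n$ buyers and proportionally many sellers with independent, bounded, regularly distributed types. The mechanism must be strategy-proof, individually rational, and envy-free. It must also lose at most order $n^w$ relative to the Bayesian optimum should the distributions differ slightly from those conjectured. We show that for $1/2\le w<2/3$, a correct conjecture does not reduce the leading term of the loss in any market whose virtual types cross smoothly. A single prior-free clock auction meets the guarantee in all regular markets and loses $(C+o(1))\,n^{1/3}(\ln n)^{2/3}$ in each smooth market, for an explicit $C$. No mechanism with the stated properties has a smaller constant, even if it is tailored to that market. A tailored mechanism can have bounded loss if $w>2/3$, or if $w>1/2$ and envy is permitted.

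*JEL classification:* C72; D44; D82

*Keywords:* Clock auctions; Envy-freeness; Regret; Spacings

## 1. Introduction

A clock auction lets a market maker learn about a market while running it. Each exit reveals the type of an agent who will not trade, and the designer can use that information without disturbing anyone's incentives. With one clock for each side, truthful bidding is obviously dominant (Li, 2017), traders keep their types private (Milgrom and Segal, 2020), and no agent envies another. Loertscher and Marx (2020) show that these properties are compatible with the detail-free design advocated by Wilson (1987). They estimate virtual types from the spacings between exit prices, stop when the estimates cross, and prove that the designer's share of the Bayesian optimum tends to one.

However, many stopping rules have a share that tends to one. The criterion does not say which of them to use, or what a designer gives up by ignoring a prior. A designer with a good guess about the distributions might expect to do better with a compromise that relies on the guess and overrides it when the bids contradict it.

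In this paper, we determine when such a compromise helps. Call the total expected shortfall from the Bayesian optimum *regret*. We consider regular markets with independent types in $[0,1]$, and call a market *smooth* if its virtual value and virtual cost curves cross at an interior quantity where both have nonzero derivatives. For each $w\in[1/2,2/3)$, we construct a prior-free clock auction with regret $O(n^w)$ in all regular markets and regret

$$(C_w(M)+o(1))\,n^{1/3}(\ln n)^{2/3}$$

in each smooth market $M$. Our main result is that the constant $C_w(M)$ cannot be improved in any smooth market. The comparison is with all strategy-proof, individually rational, envy-free mechanisms, including sealed-bid mechanisms designed with full knowledge of $M$. These rivals need to meet the guarantee only in regular markets whose densities are within a fixed, arbitrarily small percentage of those of $M$. A designer who is almost sure of the market therefore does no better, to first order, than one who knows only that it is regular.

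The reason is that envy-freeness forces the designer to learn in one direction. Up to two units, the quantity traded cannot respond to the types of inframarginal traders. At the optimal prices, the types of the excluded agents are consistent with a nearby market in which widening the spread further would be profitable. To rule that market out, the designer has to go past the optimum and watch the payoff fall. A correct prior cannot substitute for this evidence.

Our auction stops as soon as the necessary evidence has arrived. It uses spacing estimators like those of Loertscher and Marx, but combines them in a test: it stops when every shadow price that could justify continuing has been rejected. Every envy-free mechanism that meets the guarantee and attains the minimal regret overshoots by the same amount, to first order. We also show that both restrictions matter. A mechanism tailored to a smooth market can have bounded regret there if $w>2/3$, or if $w>1/2$ and envy is allowed.

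This paper contributes to the literature on prior-free profit maximization in large markets. Segal (2003) and Baliga and Vohra (2003) obtain asymptotic optimality with mechanisms that may offer different prices to different agents. Goldberg and Hartline (2003) show that truthful envy-free auctions for digital goods cannot be constant-competitive on worst-case inputs. Our Lemma 1 is a two-sided version of the idea that winners in such auctions cannot affect the price. For surplus maximization, McAfee (1992) introduces the double clock format, and Satterthwaite and Williams (2002) establish the optimality of a worst-case rate of convergence.

A related literature studies pricing from samples. The cube-root rate, here $n^{1/3}$ in total, appears in Huang et al. (2018) and Xie et al. (2025), and Hanneke et al. (2026) study learning curves for fixed distributions. Kleinberg and Leighton (2003) bound the value of knowing demand under sequential posted prices, and Chen (2021) considers learning when actions can move in only one direction. Gkatzelis et al. (2025) study the tradeoff between trusting advice and robustness in clock auctions for welfare. To our knowledge, there is no earlier exact, market-by-market solution of this tradeoff for envy-free profit maximization.

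Our methods draw on sequential analysis. The change of measure behind the lower bound follows Lai and Robbins (1985) and is related to Lorden (1971) and Brown and Low (1996). Stopping when the closest rival hypothesis is rejected goes back to Chernoff (1959), and our stop-loss is the cumulative-sum rule of Page (1954).

Section 2 presents the setup. Section 3 constructs the auction and establishes its optimality. Section 4 relaxes the two restrictions, and Section 5 concludes. Longer proofs are in the Appendix.

## 2. Setup

There are $n$ buyers with unit demand and $m=\mu n$ sellers with unit capacity, where $\mu>0$ is fixed. Let $N=\min\{n,m\}$. Values are drawn from $F$ and costs from $G$, all independently. The designer's payoff is $\alpha$ times profit plus $1-\alpha$ times social surplus, where $\alpha\in(0,1]$ is fixed. We write $y^+=\max\{y,0\}$, $y^-=(-y)^+$, and $\ell=\ln n$.

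A market $M=(F,G)$ is *regular* if each distribution is supported on a subinterval of $[0,1]$, the densities $f$ and $g$ are positive on the interiors of these intervals, and the weighted virtual types

$$\Phi(v)=v-\alpha\frac{1-F(v)}{f(v)}\quad\text{and}\quad\Gamma(c)=c+\alpha\frac{G(c)}{g(c)}$$

are nondecreasing there. Let $v_j$ be the $j$-th highest value and $c_j$ the $j$-th lowest cost. Put $\phi_j=\Phi(v_j)$, $\gamma_j=\Gamma(c_j)$, and $\Delta_j=\phi_j-\gamma_j$. Thus $1\ge\Delta_1\ge\dots\ge\Delta_N$.

### 2.1. Bayesian optimality and regret

A deterministic *mechanism* maps reports in $[0,1]$ to a set of $K$ trading buyers, a set of $K$ trading sellers, and transfers. We require that it be strategy-proof and ex post individually rational, and that nontraders neither pay nor receive anything. It is *envy-free* if no agent ever prefers the outcome of another agent on the same side. A randomized mechanism is a lottery over deterministic ones, and is envy-free if they all are.

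By the standard argument (Myerson, 1981; Myerson and Satterthwaite, 1983), the expected payoff of a mechanism in a regular market is at most the expected virtual surplus of its traders. The Bayesian optimum is $V_n(M)=\mathbb E\sum_{j\le N}\Delta_j^+$. The *regret* $R_n(M)$ of a mechanism is $V_n(M)$ minus its expected payoff. Hence

$$R_n(M)\ge\mathbb E[L^++L^-],\qquad L^+=\sum_{K<j\le N}\Delta_j^+,\qquad L^-=\sum_{j\le K}\Delta_j^-.\tag{1}$$

Here $L^+$ is the loss from trading too little and $L^-$ the loss from trading too much.

### 2.2. Smooth markets

Define inverse demand $v(q)=F^{-1}(1-q)$ and inverse supply $c(q)=G^{-1}(q/\mu)$. Let $\phi(q)=\Phi(v(q))$ and $\gamma(q)=\Gamma(c(q))$. In a regular market, $v$ and $c$ are locally Lipschitz, and almost everywhere

$$-\alpha qv'(q)=v(q)-\phi(q),\qquad\alpha qc'(q)=\gamma(q)-c(q).\tag{2}$$

A regular market is *smooth* if there is a $q^*\in(0,\min\{1,\mu\})$ with $\phi(q^*)=\gamma(q^*)\equiv\lambda^*$ at which the derivatives $\kappa_B=-\phi'(q^*)$ and $\kappa_S=\gamma'(q^*)$ exist and are positive. The number $\lambda^*$ is the shadow price of a unit. The optimal markup and markdown are $a=v(q^*)-\lambda^*>0$ and $b=\lambda^*-c(q^*)>0$. Put

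$$\kappa=\kappa_B+\kappa_S,\qquad\sigma=a\sqrt{\kappa_B}+b\sqrt{\kappa_S}.$$

For $w\in[1/2,2/3)$, let $\beta=2/3-w$ and define

$$x_w(M)=\frac{(6\beta\sigma^2)^{1/3}}{\kappa},\qquad C_w(M)=\frac{\kappa\,x_w(M)^2}{2}=\frac{\big((4-6w)\sigma^2\big)^{2/3}}{2\kappa}.\tag{3}$$

To describe a small doubt about $M$, let $\mathcal N_\varepsilon(M)$ be the set of regular markets with the same supports as $M$ whose densities lie between $e^{-\varepsilon}$ and $e^{\varepsilon}$ times those of $M$.

### 2.3. Clock auctions

The buyer clock rises from 0 and the seller clock falls from 1, with ties between exits broken in a fixed order. In *state* $k$, there are $k-1$ active agents on each side and the clock prices are $v_k$ and $c_k$. The clocks are first run to state $N$. In each state, the auction either stops or advances each clock until one more agent exits. If it stops in state $\tau$, the $K=\tau-1$ active pairs trade at the clock prices.

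The decision in state $k$ may depend only on $\mathcal F_k$, the information in $(v_j)_{j\ge k}$ and $(c_j)_{j\ge k}$. Every such rule gives an envy-free mechanism in which truthful bidding is obviously dominant.

The payoff from stopping in state $k$ is

$$P_k=\alpha(k-1)(v_k-c_k)+(1-\alpha)\sum_{j<k}(v_j-c_j).$$

Given $\mathcal F_k$, the active buyers' values are independent draws from $F$ conditioned to exceed $v_k$. Also, $\mathbb E[\Phi(v)\mid v>p]=\alpha p+(1-\alpha)\mathbb E[v\mid v>p]$. The analogous facts hold for sellers, so for every stopping rule,

$$\mathbb E[P_\tau\mid\mathcal F_\tau]=\mathbb E\Big[\sum_{j<\tau}\Delta_j\,\Big|\,\mathcal F_\tau\Big].\tag{4}$$

In particular, (1) holds with equality for clock auctions.

Not every envy-free mechanism is a clock auction. The Bayesian optimal mechanism is an example (Loertscher and Marx, 2020, Proposition 1). The next lemma shows that other envy-free mechanisms can nevertheless make very little use of traders' reports.

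**Lemma 1.** *Consider a deterministic envy-free mechanism and a profile of distinct types at which $K\ge k$. Suppose that at most $k-2$ values exceed $p$ and at most $k-2$ costs are below $p'$. If these values are replaced by any values above $p$, and these costs by any costs below $p'$, then at least $k-2$ units are traded.*

**Proof.** By envy-freeness and individual rationality, the trading buyers pay a common price $\pi$, their values are at least $\pi$, and all other values are at most $\pi$. Some trading buyer has value at most $p$, so $\pi\le p$ and all buyers above $p$ trade.

Change one of their values to another value above $p$. By strategy-proofness, that buyer still trades at $\pi$, so $\pi$ remains the common price. Repeat this for each of these buyers. At the end, all buyers with values strictly above $\pi$ trade, and there are at least $k-1$ of them.

The same argument now applies to the sellers, because fewer than $k-1$ costs are below $p'$. It loses at most one more unit. ∎

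## 3. An optimal robust clock auction

We first construct the auction. We then derive its regret and show that it cannot be improved.

### 3.1. Testing shadow prices

For $j<N$, define the normalized spacings $A_j=\alpha j(v_j-v_{j+1})$ and $B_j=\alpha j(c_{j+1}-c_j)$. Changes in the designer's payoff are observable, because

$$P_j-P_{j+1}=A_j+B_j-(v_j-c_j)\ge-1.\tag{5}$$

Loertscher and Marx (2020, Lemma 1) relate expected spacings to hazard rates. Under regularity, the representation of order statistics due to Rényi (1953) yields bounds that hold for every realization.

**Lemma 2.** *In every regular market, there are independent standard exponential variables $E_j,E_j'$, $j<N$, such that $(E_j,E'_j)$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j+1}$, and*

$$(v_{j+1}-\phi_j)E_j\le A_j\le(v_j-\phi_{j+1})E_j,\qquad(\gamma_j-c_{j+1})E'_j\le B_j\le(\gamma_{j+1}-c_j)E'_j.$$

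**Proof.** Let $U_j=1-F(v_j)$ and $W_j=\mu G(c_j)$. Put $E_j=j\ln(U_{j+1}/U_j)$ and $E_j'=j\ln(W_{j+1}/W_j)$. Given $\mathcal F_{j+1}$, the ratios $U_j/U_{j+1}$ and $W_j/W_{j+1}$ are independent, and each is distributed as the maximum of $j$ standard uniforms. This gives the distributional claims. By (2),

$$A_j=j\int_{U_j}^{U_{j+1}}\big(v(q)-\phi(q)\big)\frac{dq}q,\qquad B_j=j\int_{W_j}^{W_{j+1}}\big(\gamma(q)-c(q)\big)\frac{dq}q.$$

The bounds follow from the monotonicity of $v$, $c$, $\phi$, and $\gamma$. ∎

Fix $w\in[1/2,2/3)$ and set

$$r=\lceil n^{2/3}\rceil,\qquad\theta=\ell^{2/3}/\sqrt r,\qquad H=\lceil\ell^{3/4}\rceil.$$

Let $z$ be the number that a sum of $2H$ independent standard exponentials exceeds with probability $n^{-\beta}/\ell$. Because $H=o(\ell)$, the Chernoff bound gives $z\le(1+o(1))\beta\ell$.

Group the exits into rounds. Round $t$ runs from state $k_{t-1}$ to state $k_t=N-tr$, as long as $k_t\ge1$. Its opening prices are $v^t=v_{k_{t-1}}$ and $c^t=c_{k_{t-1}}$, and its estimated virtual types are

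$$\hat\Phi_t=v^t-\frac1r\sum_{k_t\le j<k_{t-1}}A_j,\qquad\hat\Gamma_t=c^t+\frac1r\sum_{k_t\le j<k_{t-1}}B_j.$$

Let $t_0$ be the first round, if any, in which $\hat\Phi_t-\hat\Gamma_t\ge-\theta$. This round signals that little remains to be gained by continuing.

If $\Delta_k\le0$, then some shadow price $\lambda$ lies above all virtual values and below all virtual costs of the agents who have exited. For $t>t_0$, we measure the evidence against $\lambda$ by

$$Z_t(\lambda)=\frac r2\sum_{u=t_0+1}^t\left[\left(\frac{(\hat\Phi_u-\lambda)^+}{v^u-\lambda}\right)^2+\left(\frac{(\lambda-\hat\Gamma_u)^+}{\lambda-c^u}\right)^2\right],$$

where a fraction is zero if its numerator is zero.

The clock auction $\mathcal C_w$ stops in the first state $k$ in which $k=1$ or one of the following holds:

- *Test:* $k=k_t$ for some $t_0<t\le t_0+H$, and $Z_t(\lambda)\ge z$ for all $\lambda\in[0,1]$.
- *Stop-loss:* $P_k\le P_i-\sqrt n$ for some earlier state $i$.

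The auction uses only $n$, $m$, $\alpha$, $w$, and the exit prices. Its test has the following error bound.

**Lemma 3.** *In every regular market, the probability that the test stops the auction in a state $k$ with $\Delta_k\le0$ is at most $n^{-\beta}/\ell$.*

**Proof.** Let $\bar E_u$ and $\bar E_u'$ be the averages of $E_j$ and $E_j'$ in round $u$. Put $\xi_u=\sqrt r(\bar E_u-1)$ and $\xi'_u=\sqrt r(\bar E'_u-1)$.

Suppose that $\Delta_{k_t}\le0$. Because $\phi_{k_t}\le1$ and $\gamma_{k_t}\ge0$, there is a $\lambda\in[0,1]$ with $\phi_{k_t}\le\lambda\le\gamma_{k_t}$. For all $u\le t$, Lemma 2 gives

$$\hat\Phi_u-\lambda\le(v^u-\lambda)(1-\bar E_u),\qquad\lambda-\hat\Gamma_u\le(\lambda-c^u)(1-\bar E'_u).$$

Each denominator in $Z_t(\lambda)$ is positive when its numerator is. So the test can stop the auction in such a state only if

$$\frac12\sum_{t_0<u\le t_0+H}\big[(\xi_u^-)^2+((\xi'_u)^-)^2\big]\ge z.$$

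This event does not involve $\lambda$. Because $t_0$ is a stopping time, the at most $2H$ variables in the sum are independent given $t_0$ and have their unconditional distribution.

For $s\ge0$, we have $\mathbb Ee^{s(1-E_j)}=e^s/(1+s)\le e^{s^2/2}$. Hence $\Pr(\xi_u\le-y)\le e^{-y^2/2}$ for $y\ge0$, and $(\xi_u^-)^2/2$ is stochastically dominated by a standard exponential. The definition of $z$ completes the proof. ∎

### 3.2. Regret of the prior-free auction

**Theorem 1.** *For $w\in[1/2,2/3)$, the clock auction $\mathcal C_w$ has the following properties.*

*(i) It never runs a deficit, and $R_n(M)=O(n^w)$ uniformly over regular markets.*

*(ii) In every smooth market $M$, $R_n(M)\le(C_w(M)+o(1))\,n^{1/3}(\ln n)^{2/3}$.*

*Sketch of proof and intuition.* The stop-loss limits the loss from stopping late to about $\sqrt n$. The test is used only after the remaining gains have fallen to about $n^{2/3}$, and it errs with probability below $n^{-\beta}$. This gives the guarantee $n^{2/3-\beta}=n^w$.

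In a smooth market, suppose that the auction has gone $xn^{2/3}\ell^{1/3}$ units past the optimum. The evidence against the most plausible shadow price is then approximately $(\kappa x)^3\ell/(6\sigma^2)$, which reaches $\beta\ell$ at $x=x_w(M)$. Regret is the triangle between the virtual type curves over the forgone trades, which gives (3). The full proof is in the Appendix. □

### 3.3. The value of a prior

We now let the designer know the market and use any envy-free mechanism.

**Theorem 2.** *Let $M$ be smooth, $w\in[1/2,2/3)$, and $\varepsilon>0$. Consider any sequence of envy-free mechanisms, possibly randomized and dependent on $M$, such that*

$$\sup_{\tilde M\in\mathcal N_\varepsilon(M)}R_n(\tilde M)\le n^{w+o(1)}.\tag{6}$$

*Then, in market $M$,*

$$\Pr\big(K\ge nq^*-x\,n^{2/3}(\ln n)^{1/3}\big)\to0\quad\text{for every }x<x_w(M),\tag{7}$$

*and $R_n(M)\ge(C_w(M)-o(1))\,n^{1/3}(\ln n)^{2/3}$.*

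*Sketch of proof and intuition.* Flatten the two virtual type curves just before they cross, so that they stay $2n^{-1/3}$ apart over a short but fixed range of quantities. The resulting market is regular and close to $M$. In it, stopping near $nq^*$ costs order $n^{2/3}$, so by (6) this can happen with probability at most $n^{-\beta+o(1)}$.

By Lemma 1, the mechanism must tell the two markets apart essentially from the types of the excluded agents. It must therefore exclude agents until their types have a log likelihood ratio of $\beta\ell$. We choose the level at which the curves are flattened to make this take as long as possible. The full proof is in the Appendix. □

Because $\mathcal C_w$ satisfies (6), Theorem 1(ii) holds with equality. Thus one prior-free auction attains, in all smooth markets at once, the least regret available under (6) to an envy-free design tailored to each. The theorems also identify the outcome of every optimal design.

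**Corollary 1.** *If a sequence of mechanisms as in Theorem 2 attains the regret bound, as $\mathcal C_w$ does, then in market $M$,*

$$\frac{nq^*-K}{n^{2/3}(\ln n)^{1/3}}\to x_w(M)\quad\text{in probability}.$$

**Proof.** See the Appendix.

A robust, envy-free market maker therefore restricts trade by more than a Bayesian one. Each forgone trade has almost no virtual surplus but has social surplus close to $a+b$. The cost of robustness thus falls mainly on the agents: social surplus drops by order $n^{2/3}\ell^{1/3}$, while the designer's regret is of order $n^{1/3}\ell^{2/3}$.

### 3.4. Discussion

*An example*

With uniform types and $\alpha=\mu=1$, we have $q^*=a=b=1/4$ and $\kappa_B=\kappa_S=2$. For $w=1/2$, this gives $x_w=2^{-7/3}\approx0.198$ and $C_w=2^{-11/3}\approx0.079$. Our limits are taken for a fixed market, and the error terms in the proofs vanish slowly. We make no claim that these constants are accurate in small markets.

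*Stopping when the estimates cross*

The auction of Loertscher and Marx (2020) averages over a window of spacings that grows without bound but is $o(n)$, and it stops when the estimates cross. Take uniform types, $\mu=1$, and $0<x<x_w$. In state $k=\lceil nq^*-xn^{2/3}\ell^{1/3}\rceil+1$, the exponential representation of uniform spacings shows that their estimates differ by

$$\kappa x(\ell/n)^{1/3}+\alpha(k/n)(2-\bar E-\bar E')+O_p(n^{-1/2}),$$

where $\bar E$ and $\bar E'$ are independent averages of standard exponentials over the window. This is positive with probability at least $1/2-o(1)$, so (7) fails. Whatever the window, their auction therefore violates (6) around the uniform market for every $w<2/3$.

*Stronger guarantees*

The usual two-point argument shows that no mechanism meets a guarantee with $w<1/2$ in all regular markets. Let costs be supported on $[0,1/2-\delta]$, with constant density below $1/5$ and $\Gamma=1/2$ above it. Let values be supported on $[1/2+\delta,1]$, with constant density above $4/5$ and $\Phi=1/2\pm s$ below it. For small fixed $\delta$, with high probability $\Delta_j=\pm s$ for all $j\ge N/3$. The densities of the two markets differ by a factor $1+O(s)$. If $s$ is a small multiple of $n^{-1/2}$, the probabilities of $K\ge2N/3$ in the two markets therefore differ by at most $1/2$. By (1), regret is at least of order $\sqrt n$ in one of them.

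## 4. Extensions

The lower bound rests on a sufficiently strong guarantee and on envy-freeness. We now relax each in turn.

*Weaker guarantees*

Beyond $w=2/3$, the designer can trust the prior after a coarse check. The minimal regret in the conjectured market then falls from order $n^{1/3}\ell^{2/3}$ to at most a constant.

**Proposition 1.** *For every smooth market $M$, there is a clock auction with regret $O(1)$ in $M$ and regret $O((n\ln n)^{2/3})$ uniformly over regular markets.*

**Proof.** See the Appendix.

*Allowing envy*

If prices may differ across agents, the designer can check the prior against the reports of traders. Splitting the market, as Baliga and Vohra (2003) do, then makes robustness almost free.

**Proposition 2.** *For every smooth market $M$ and even $n$ and $m$, there is a mechanism, not required to be envy-free, with regret $O(1)$ in $M$ and regret $O(\sqrt{n\ln n})$ uniformly over regular markets.*

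**Proof.** See the Appendix.

## 5. Conclusions

We derive the leading term of the least regret that an envy-free mechanism can have in a smooth market while meeting a guarantee of order $n^w$, for $1/2\le w<2/3$. A prior-free clock auction attains it. Within this class of mechanisms, dispensing with the prior, protecting traders' privacy, and making truthful bidding obviously dominant have no first-order cost.

Our results assume regularity and symmetry within each side of the market. With observably different groups of agents, the designer also chooses which clock to advance, and hence where to collect evidence. Whether a prior has first-order value in that problem is open.

## Appendix. Proofs

Throughout, $n$ is large and $h=(\ell/n)^{1/3}$. Constants in statements about a smooth market may depend on that market. We regard $t_0$, $Z_t$, and $P_k$ as defined by the full type profile, whether or not the auction has stopped.

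**Preliminaries.** For an interval of indices $I\subseteq\{1,\dots,N-1\}$, let

$$Y_I=\Big|\sum_{j\in I}v_{j+1}(E_j-1)\Big|+\Big|\sum_{j\in I}c_{j+1}(E'_j-1)\Big|+\Big|\sum_{j\in I}(E_j-1)\Big|+2\Big|\sum_{j\in I}(E'_j-1)\Big|.$$

By Lemma 2, the summands are martingale differences as $j$ decreases, and their moments of each order are uniformly bounded. The inequalities of Burkholder and Doob (Hall and Heyde, 1980, Chapter 2) give, for each fixed $p\ge2$ and every interval $J$,

$$\mathbb E\max_{I\subseteq J}Y_I^p=O(|J|^{p/2}).\tag{8}$$

The Chernoff bound gives

$$\Pr(|\xi_t|\ge y)\le2e^{-y^2/4}\quad\text{for }0\le y\le\sqrt r.\tag{9}$$

Let $\mathcal G$ be the event that, for all $j\le N$, all $t$, and all $I$,

$$|U_j-j/n|,\ |W_j-j/n|\le C\sqrt{\ell/n},\qquad|\xi_t|,\ |\xi_t'|\le4\sqrt\ell,\qquad Y_I\le n^{0.01}\sqrt{|I|}.$$

An empirical distribution function based on $n$ draws deviates anywhere from the true one by more than $y$ with probability at most $2e^{-2ny^2}$ (Massart, 1990). Combine this with (9) and with Markov's inequality applied to (8) at $p=400$. For a suitable $C$, we obtain $\Pr(\mathcal G^c)=O(n^{-2})$ uniformly over regular markets.

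In a smooth market, differentiability at $q^*$ and monotonicity imply that, on $\mathcal G$ and uniformly for $x\ge0$ in bounded sets,

$$\sum_{j>n(q^*-xh)}\Delta_j^+=\Big(\frac{\kappa x^2}2+o(1)\Big)nh^2,\qquad\text{where }nh^2=n^{1/3}\ell^{2/3}.\tag{10}$$

**Lemma A.1.** *Let $d_k=\min\{-\Delta_k,1\}$. In every regular market:*

*(a) for $I=\{k,\dots,i-1\}$, we have $P_k-P_i\ge|I|d_k-2-Y_I$;*

*(b) on $\mathcal G$, if $t_0$ exists, then $\Delta_k\ge-3\theta$ for all $k\le k_{t_0}$.*

**Proof.** (a) Let $\bar\phi=\max\{\phi_k,-1\}\in[-1,1]$ and $\bar\gamma=\min\{\gamma_k,2\}\in[0,2]$. If either truncation binds, then $\bar\gamma-\bar\phi\ge1$. So in all cases $\bar\gamma-\bar\phi\ge d_k$. For $j\ge k$, Lemma 2 and (5) give

$$\begin{aligned}P_j-P_{j+1}\ge{}&(v_{j+1}-\bar\phi)(E_j-1)+(\bar\gamma-c_{j+1})(E_j'-1)\\&+(\bar\gamma-\bar\phi)-(v_j-v_{j+1})-(c_{j+1}-c_j).\end{aligned}$$

Sum over $I$. The last two terms telescope and contribute at least $-2$.

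(b) Let $e=4\sqrt{\ell/r}=o(\theta)$. On $\mathcal G$, Lemma 2 and $A_j\ge0$ give

$$\hat\Phi_t\le v^t-(1-e)(v^t-\phi_{k_t})^+\le ev^t+(1-e)\phi_{k_t}.$$

Likewise $\hat\Gamma_t\ge ec^t+(1-e)\gamma_{k_t}$. At $t=t_0$, these yield $-\theta\le e+(1-e)\Delta_{k_{t_0}}$, and the claim follows. ∎

**Proof of Theorem 1(i).** Suppose that $v_k<c_k$. By (5), the payoff has never fallen. Moreover, every $\lambda\in[v_k,c_k]$ has zero evidence against it. So the auction does not stop in state $k$ unless $k=1$, when there is no trade. Hence there is no deficit.

*Stopping late.* Let $\nu\ge\tau$ be the first state in which $\Delta_k\ge0$ or the auction stops. Then $L^+\le1+\sum_{\tau\le j<\nu}\Delta_j$. The stop-loss did not apply before state $\tau$, so (5) gives $P_\nu-P_\tau\le\sqrt n+1$. Applying (4) to $\nu$ and $\tau$,

$$\mathbb EL^+\le1+\mathbb E[P_\nu-P_\tau]\le\sqrt n+2.\tag{11}$$

*Stopping early.* Monotonicity gives $L^-\le n\Delta_\tau^-$. By (4), we also have $\mathbb E[L^-\mid\mathcal F_\tau]=\mathbb E[\sum_{j<\tau}\Delta_j^+-P_\tau\mid\mathcal F_\tau]\le2n$. Therefore

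$$\mathbb E[L^-\mid\mathcal F_\tau]\le2n\,d_\tau^+\,\mathbf 1\{\tau>1\}.\tag{12}$$

By Lemmas 3 and A.1(b), stops caused by the test contribute at most

$$2n\big(3\theta n^{-\beta}/\ell+\Pr(\mathcal G^c)\big)=O(n^w).$$

If the stop-loss causes the stop and $d_\tau>0$, then Lemma A.1(a) gives an interval $I$ with $0<|I|d_\tau\le Y_I-\sqrt n/2$. Thus $Y_I\ge\sqrt n/2$, and

$$d_\tau\le\frac{Y_I}{|I|}\le\frac{32\,Y_I^6}{n^{5/2}|I|}.$$

For each power of two $D\le n$, there are $O(n/D)$ intervals of length at most $3D$ such that every $I$ with $D\le|I|<2D$ lies in one of them. By (8) with $p=6$,

$$\mathbb E\max_I\frac{Y_I^6}{n^{5/2}|I|}=O\Big(n^{-5/2}\sum_D\frac nD\cdot\frac{D^3}D\Big)=O(n^{-1/2}).$$

By (12), these stops contribute $O(\sqrt n)$. ∎

**Proof of Theorem 1(ii).** Let $y_t=(nq^*-k_t)/r$ be the number of rounds by which state $k_t$ lies past the optimum. Note that $r/n=(1+o(1))/\sqrt r$.

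*Part 1: The estimates near the optimum.* Work on $\mathcal G$ and consider rounds with $|y_t|\le\ell$. Uniformly for $k_t\le j\le k_{t-1}$, we have $q^*-U_j=(y_t+O(1))r/n$. Hence

$$\sqrt r(\phi_j-\lambda^*)=\kappa_By_t+o(|y_t|)+O(1),\qquad\sqrt r(v_j-v^t)=O(1),\qquad v^t-\lambda^*=a+o(1).$$

Substituting into both bounds of Lemma 2, and doing the same for sellers, gives

$$\begin{aligned}\sqrt r(\hat\Phi_t-\lambda^*)&=\kappa_By_t-(a+o(1))\xi_t+o(|y_t|)+O(1),\\\sqrt r(\lambda^*-\hat\Gamma_t)&=\kappa_Sy_t-(b+o(1))\xi'_t+o(|y_t|)+O(1).\end{aligned}\tag{13}$$

In a round with $y_t$ within one of $-\ell^{2/3}/(2\kappa)$, this gives $\hat\Phi_t-\hat\Gamma_t=-(1/2+o(1))\theta$. So $t_0$ occurs no later than that round. Lemma A.1(b) bounds $t_0$ from the other side, and we obtain

$$-4\ell^{2/3}/\kappa\le y_{t_0}\le1-\ell^{2/3}/(2\kappa).\tag{14}$$

Because $H/\ell^{2/3}\to\infty$, all rounds with $y_t=O(\ell^{1/3})$ satisfy $t_0<t\le t_0+H$.

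*Part 2: On $\mathcal G$, the stop-loss does not apply in any state $k\ge nq^*-r$.* Split $\{k,\dots,i-1\}$ at $nq^*+n^{0.8}$, and apply Lemma A.1(a) to each nonempty piece.

The lower piece has length at most $2n^{0.8}$ and has $d\ge-O(n^{-1/3})$. It contributes at least $-O(n^{0.47})$ to $P_k-P_i$. The upper piece $I$ has $d\ge\kappa n^{-0.2}/2$. It contributes at least

$$|I|d-2-n^{0.01}\sqrt{|I|}\ge-2-\frac{n^{0.02}}{4d}\ge-O(n^{0.22}).$$

Hence $P_k-P_i>-\sqrt n$.

*Part 3: The loss from stopping early is negligible.* On $\mathcal G$, we have $\Delta_k>0$ for $k<nq^*-r$. By Part 2, $\Delta_\tau<0$ can then occur only if the test errs. In that case, Lemma A.1(b) and (14) give $\Delta_\tau\ge-3\theta$ and

$$L^-=O(\theta r\ell^{2/3})=O(n^{1/3}\ell^{4/3}).$$

In particular, $\{\Delta_\tau<-1\}\subseteq\mathcal G^c$, and by (12) this event contributes at most $2n\Pr(\mathcal G^c)$ to $\mathbb EL^-$. On the rest of $\mathcal G^c$, we have $L^-\le n$. Lemma 3 now gives

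$$\mathbb EL^-=O(n^{1/3-\beta}\ell^{1/3})+O(1/n)=o(nh^2).$$

*Part 4: The test stops in time.* Fix $x>x_w$. Let $t$ be the first round with $y_t\ge x\ell^{1/3}$, and put $y=y_t$. Let $\mathcal T$ be the set of rounds $u\le t$ with

$$y_u>y-1-\frac{\kappa y}{\min\{\kappa_B,\kappa_S\}}.$$

This is a deterministic set of $O(\ell^{1/3})$ rounds. On $\mathcal G$, all of them enter $Z_t$. Put $\Xi^2=\sum_{u\in\mathcal T}(\xi_u^2+\xi_u'^2)$, and write each $\lambda\in[0,1]$ as $\lambda^*+\eta/\sqrt r$.

If $|\eta|>\ell$, then by (13) one of the two terms from round $t$ already gives $Z_t(\lambda)\ge\ell^2/4>z$, because the denominators are at most one.

If $|\eta|\le\ell$, the denominators are $a+o(1)$ and $b+o(1)$. By (13) and the triangle inequality for the Euclidean norm, uniformly in $\eta$,

$$\sqrt{2Z_t(\lambda)}\ge(1-o(1))\sqrt{Q(\eta)}-2\Xi-o(\sqrt\ell),\tag{15}$$

where

$$Q(\eta)=\sum_{u\in\mathcal T}\left[\frac{((\kappa_By_u-\eta)^+)^2}{a^2}+\frac{((\kappa_Sy_u+\eta)^+)^2}{b^2}\right].$$

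Let $e_B=\kappa_By-\eta$ and $e_S=\kappa_Sy+\eta$, so that $e_B+e_S=\kappa y$. Suppose first that both are nonnegative. The summands increase in $y_u$, and $\mathcal T$ reaches back to where they vanish. Comparing the sum with an integral and then using Hölder's inequality,

$$Q(\eta)\ge\frac{e_B^3}{3\kappa_Ba^2}+\frac{e_S^3}{3\kappa_Sb^2}\ge\frac{(\kappa y)^3}{3\sigma^2}.$$

If $e_S<0$, then $e_B>\kappa y$. The buyer terms alone are then at least $(\kappa y)^3/(3\kappa_Ba^2)$, which exceeds the same bound. The case $e_B<0$ is symmetric. By (3), it follows that $Q(\eta)\ge2\beta\ell(x/x_w)^3$ for all $\eta$.

Recall that $z\le(1+o(1))\beta\ell$. By (15), on $\mathcal G$ the auction can continue past state $k_t$ only if $\Xi\ge\delta_x\sqrt\ell$, where

$$\delta_x=\tfrac13\sqrt{2\beta}\,\big((x/x_w)^{3/2}-1\big).$$

Integrating (9) gives $\mathbb E[e^{\xi_u^2/8}\mathbf 1\{|\xi_u|\le4\sqrt\ell\}]\le3$. By independence and Markov's inequality,

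$$\Pr(\mathcal G\cap\{\tau<k_t\})\le9^{|\mathcal T|}\,n^{-\delta_x^2/8}=n^{-\delta_x^2/8+o(1)}.\tag{16}$$

*Conclusion.* The bound (16) tends to zero for every $x>x_w$. For a sufficiently large constant $x_1$ in place of $x$, it is $O(n^{-2})$. Using (10) and $L^+\le n$,

$$\mathbb EL^+\le\Big(\frac{\kappa x^2}2+o(1)\Big)nh^2+o(1)\,\kappa x_1^2\,nh^2+O(1/n).$$

Combine this with Part 3 and let $x\downarrow x_w$. ∎

**Proof of Theorem 2.** It suffices to prove (7) for $x>0$. Fix $x<x'<x_w$. Let $q'=q^*-x'h$, $k=\lceil n(q^*-xh)\rceil$, and $s=n^{-1/3}=o(h)$.

*Part 1: A nearby market.* Put

$$e_B=\frac{\kappa x'a\sqrt{\kappa_B}}\sigma,\qquad e_S=\frac{\kappa x'b\sqrt{\kappa_S}}\sigma,\qquad\lambda_n=\lambda^*+(\kappa_Bx'-e_B)h.$$

Because $e_B+e_S=\kappa x'$, we have $\phi(q')-\lambda_n=(e_B+o(1))h$ and $\lambda_n-\gamma(q')=(e_S+o(1))h$.

For a small fixed $\delta>0$, define

$$\tilde\Phi(v)=\min\{\Phi(v),\lambda_n-s\}\ \text{ for }v\le v(q^*-\delta),\qquad\tilde\Gamma(c)=\max\{\Gamma(c),\lambda_n+s\}\ \text{ for }c\ge c(q^*-\delta).$$

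Let $\tilde\Phi=\Phi$ and $\tilde\Gamma=\Gamma$ elsewhere. Both functions are nondecreasing.

The hazard rate of $F$ is $\chi(v)=\alpha/(v-\Phi(v))$. Let $\tilde F$ have the same support and hazard rate $\tilde\chi(v)=\alpha/(v-\tilde\Phi(v))$. Similarly, define $\tilde G$ by $\tilde g/\tilde G=\alpha/(\tilde\Gamma(c)-c)$.

For large $n$, the two hazard rates differ only on an interval of length $O(\delta)$. On that interval they are bounded and their ratio is $1+O(\delta)$. Therefore

$$\frac{1-\tilde F}{1-F}=1+O(\delta^2),\qquad\frac{\tilde f}f=1+O(\delta),$$

and likewise for sellers. For small $\delta$, the market $\tilde M=(\tilde F,\tilde G)$ thus belongs to $\mathcal N_\varepsilon(M)$.

In $\tilde M$, the number of values above $v(q^*-\delta)$ and the number of costs below $c(q^*-\delta)$ are binomial with means $n(q^*-\delta+O(\delta^2))$. Except with exponentially small probability, both are at most $n(q^*-\delta/3)$. Every trade of higher rank then has virtual surplus at most $-2s$. By (1),

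$$R_n(\tilde M)\ge\frac\delta2\,n^{2/3}\,{\Pr}_{\tilde M}(K\ge k-2)-o(1).\tag{17}$$

*Part 2: The likelihood ratio.* Let $p=v(q')$ and $p'=c(q')$. The *censored profile* records each value that is at most $p$ and each cost that is at least $p'$. For the other agents, it records only that they are censored. Let $\Lambda$ be the log likelihood ratio of the censored profile under $M$ against $\tilde M$.

For $v\le p$, put

$$\rho(v)=\frac{\chi(v)}{\tilde\chi(v)}=1+\frac{(\Phi(v)-\lambda_n+s)^+}{v-\Phi(v)}.$$

A buyer with value $v$ contributes to $\Lambda$ the amount

$$\mathbf 1\{v\le p\}\ln\rho(v)-\int_0^{\min\{v,p\}}(\chi-\tilde\chi).$$

Below $p$, both $\rho-1$ and $\chi-\tilde\chi$ are $O(h)$ and vanish outside an interval with length and probability $O(h)$. Under $M$, the contribution therefore has second moment $O(h^3)$. Because $(1-F)(\chi-\tilde\chi)=f\cdot(1-1/\rho)$, its mean is

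$$\int_0^p\Big(\ln\rho-1+\frac1\rho\Big)dF=\frac{1+o(1)}{2a^2}\int_{q'}^1\big((\phi(q)-\lambda_n+s)^+\big)^2dq=(1+o(1))\frac{e_B^3h^3}{6\kappa_Ba^2}.$$

The calculation for sellers is the same, with $m\,dG=n\,dq$. Summing over agents gives $\operatorname{Var}_M\Lambda=O(\ell)$ and

$$\mathbb E_M\Lambda=(1+o(1))\frac\ell6\left(\frac{e_B^3}{\kappa_Ba^2}+\frac{e_S^3}{\kappa_Sb^2}\right)=(1+o(1))\,\beta\ell\Big(\frac{x'}{x_w}\Big)^3.$$

Choose $\beta'$ with $\beta(x'/x_w)^3<\beta'<\beta$. By Chebyshev's inequality, $\Pr_M(\Lambda>\beta'\ell)\to0$.

*Part 3: Change of measure.* Draw a censored profile and, independently, the mechanism's lottery. Complete the censored profile twice: to $\omega$ using the conditional distributions of $M$, and to $\tilde\omega$ using those of $\tilde M$. Let $\mathbb P$ and $\tilde{\mathbb P}$ be the joint laws when the censored profile is drawn under $M$ and $\tilde M$, respectively. Then $d\mathbb P/d\tilde{\mathbb P}=e^\Lambda$. Under $\mathbb P$, the profile $\omega$ is distributed according to $M$. Under $\tilde{\mathbb P}$, the profile $\tilde\omega$ is distributed according to $\tilde M$.

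Let $\mathcal A$ be the event that $K(\omega)\ge k$, that $\Lambda\le\beta'\ell$, and that at most $k-2$ agents on each side are censored. Under $\mathbb P$, the numbers censored are binomial with mean $nq'$, and $(k-nq')/\sqrt n\to\infty$. Hence

$$\mathbb P(\mathcal A)={\Pr}_M(K\ge k)-o(1).$$

On $\mathcal A$, Lemma 1 gives $K(\tilde\omega)\ge k-2$ almost surely. Therefore

$${\Pr}_{\tilde M}(K\ge k-2)\ge\tilde{\mathbb P}(\mathcal A)\ge n^{-\beta'}\,\mathbb P(\mathcal A).$$

By (6) and (17), the left side is at most $n^{-\beta+o(1)}$. So $\mathbb P(\mathcal A)\to0$, which proves (7).

Finally, (1), (7), and (10) give $R_n(M)\ge(\kappa x^2/2-o(1))nh^2$. Let $x\uparrow x_w$. ∎

**Proof of Corollary 1.** Let $X_n=(nq^*-K)/(nh)$. By (7), $\Pr(X_n\le x)\to0$ for all $x<x_w$. For any $x''>x_w$, (1) and (10) then give

$$\frac{R_n(M)}{nh^2}\ge C_w(M)+\frac\kappa2\big(x''^2-x_w^2\big)\Pr(X_n\ge x'')-o(1).$$

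If the regret bound is attained, the last probability tends to zero. ∎

**Proof of Proposition 1.** For any regular market, define

$$\Pi(q)=\int_0^q(\phi-\gamma)=\alpha q\big(v(q)-c(q)\big)+(1-\alpha)\int_0^q(v-c).$$

An allocation rule with $nq$ expected trades has expected virtual surplus at most $n\Pi(q)$. Hence $V_n\le n\max\Pi$. In $M$, the maximum is $\Pi(q^*)$.

Consider first the *fixed-quantity auction*, which always stops in state $k^\circ=\lfloor nq^*\rfloor+1$. By (4), its expected payoff in $M$ is

$$(k^\circ-1)\,\mathbb E\big[\psi_B(U_{k^\circ})-\psi_S(W_{k^\circ})\big],\qquad\psi_B(q)=\frac1q\int_0^q\phi,\quad\psi_S(q)=\frac1q\int_0^q\gamma.$$

Near $q^*$, each $\psi$ differs from an affine function by $O((q-q^*)^2)$. Because it takes values in $[0,1]$, the same is true globally. The variables $U_{k^\circ}-q^*$ and $W_{k^\circ}-q^*$ have mean and second moment $O(1/n)$. So the expected payoff is $n\Pi(q^*)-O(1)$.

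Now modify $\mathcal C_w$ by keeping the stop-loss and replacing the test with this rule: stop in state $k^\circ$ if round $t_0$ has been completed by then. In $M$, (14) and Part 2 of the proof of Theorem 1(ii) show that this auction stops in state $k^\circ$ on $\mathcal G$. Payoffs are bounded by $n$ in absolute value, so its regret in $M$ is $O(1)$.

In any regular market, (11), (12), and the analysis of the stop-loss apply unchanged. By Lemma A.1(b), the new rule adds $O(n\theta)=O((n\ell)^{2/3})$. ∎

**Proof of Proposition 2.** Split each side into halves by the agents' labels, forming two submarkets. Let $e=C\sqrt{\ell/n}$, with $C$ so large that each submarket's empirical distribution functions are uniformly within $e$ of the true ones with probability $1-O(n^{-2})$.

In each submarket, run the fixed-quantity auction for its size if the empirical distribution functions of the *other* submarket are within $e$ of $F$ and $G$. Otherwise run $\mathcal C_{1/2}$. No report affects the choice of auction in its own submarket, so the mechanism is strategy-proof. In $M$, the preceding proof shows that its expected payoff is $n\Pi(q^*)-O(1)$.

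Let the true market be any regular $\tilde M$, with corresponding functions $\tilde v$, $\tilde c$, and $\tilde\Pi$. Posting the prices that maximize $\tilde\Pi$ and rationing the long side at random yields $n\max\tilde\Pi-O(\sqrt n)$, because the expected imbalance is $O(\sqrt n)$. This is a lower bound on $V_n(\tilde M)$. By Theorem 1(i), running $\mathcal C_{1/2}$ in a submarket therefore yields at least $(n/2)\max\tilde\Pi-O(\sqrt n)$.

If $\tilde F$ or $\tilde G$ is at uniform distance more than $2e$ from its counterpart in $M$, the fixed-quantity auction is used with probability $O(n^{-2})$, and we are done.

Otherwise, for some constant $C'$ and all $q>C'e$, we have $\tilde v(q)\le v(q-C'e)$ and $\tilde c(q)\ge c(q-C'e)$. The second formula for $\Pi$ then gives

$$\max\tilde\Pi\le\Pi(q^*)+O(e).$$

Moreover, with probability $1-O(n^{-2})$, a submarket's empirical distribution functions are within $3e$ of $F$ and $G$. After enlarging $C'$, its order statistics up to the stopping state then satisfy $v_j\ge v(2j/n+C'e)$ and $c_j\le c(2j/n+C'e)$. The function $v-c$ is bounded, monotone, and Lipschitz near $q^*$. So the fixed-quantity auction yields at least $(n/2)\Pi(q^*)-O(ne)$.

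Thus each submarket yields at least $(n/2)\max\tilde\Pi-O(ne)$ under either auction. Because $V_n(\tilde M)\le n\max\tilde\Pi$, regret is $O(ne)=O(\sqrt{n\ell})$. ∎
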